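\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\sX}{\mathsf X}
\newcommand{\sd}{\mathsf d}
\newcommand{\sk}{\mathsf k}

\title{Near-Optimal Mixing of Linear Marginals for\\ Transvection-Based Trapdoored Matrices over Small Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
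The \emph{transvection walk} on $\SL_n(\F_q)$ repeatedly adds a random multiple of one row to another. Its short runs are candidate trapdoored matrices. Braverman, Jain, and Newman proved that any $s$ entries of the walk mix to error $\varepsilon$ in $O(s+n\log(n/\varepsilon))$ steps when $q\ge(5000n)^{6n^2}$, and conjectured this bound for every field.

We prove their conjecture up to a factor polynomial in $\log(nq/\varepsilon)$, with arbitrary linear measurements in place of entries. For every prime power $q$ and $n\ge3$, any $s$ linear functionals fixed in advance are jointly within $\varepsilon$ of their stationary law after $(s+n)\log^{O(1)}(nq/\varepsilon)$ steps. This holds from every start, even when the row pairs used by the walk are public. The bound is optimal up to polylogarithmic factors when $q$ and $1/\varepsilon$ are at most quasipolynomial in $n$. Over $\F_2$, for example, a $k\times k$ submatrix mixes in $\widetilde O(k^2+n)$ steps, where column mixing gives $\widetilde O(nk)$.

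The proof replaces point counting by entropy. Its main tool is a polynomial Freiman--Ruzsa theorem: adding one row to another must create entropy unless the rows concentrate near a subspace.
\end{abstract}

\section{Introduction}
How much of a fast matrix can an observer measure before noticing that it is not random? The question comes from \emph{trapdoored matrices}, which are pseudorandom matrices with a secret small circuit for matrix--vector multiplication~\cite{Sot,BN,VZ}. A circuit with $T$ secret coefficients and public wiring can make at most $T$ measurements jointly uniform. We show that a random circuit of row additions comes within polylogarithmic factors of this limit over small fields, for every fixed choice of linear measurements.

\paragraph{The walk.}
At step $t$, choose a uniform pair $(I_t,J_t)$ of distinct indices in $[n]$ and a uniform $a_t\in\F_q$, all independently, and set
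\[
X_t=(I_n+a_tE_{J_tI_t})X_{t-1}.
\]
This adds $a_t$ times the \emph{source} row $I_t$ to the \emph{target} row $J_t$. The list $\sigma_t$ of the first $t$ pairs is the \emph{skeleton}. The stationary law $\pi$ is uniform on $\SL_n(\F_q)$. When $X_0=I_n$, anyone who knows the steps can multiply by $X_t$ or $X_t^{-1}$ in $2t$ field operations. Sotiraki~\cite{Sot} proposed such walks as trapdoored matrices. Braverman, Jain, and Newman~\cite{BJN} conjecture that $O(n\log^2n)$ steps give pseudorandomness even when the skeleton is public.

\subsection{Mixing of marginals}
The binary walk goes back to Diaconis and Saloff-Coste~\cite{DSC}. Ben-Hamou and Peres~\cite{BHP} analyzed one column, and Ben-Hamou~\cite{BH} proved that the whole matrix mixes in $O(n^2\log n)$ steps. Pillai and Smith~\cite{PS} proved that $k$ columns mix in $O(nk\log n)$ steps. For Kac's walk, the real analogue, see~\cite{PSV}. These bounds charge for a whole column whenever one of its entries is read. They give $\widetilde O(n^2)$ for the $n$ diagonal entries, and $\widetilde O(n^{3/2})$ for the $n$ entries of a $\sqrt n\times\sqrt n$ submatrix.

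The closest earlier result is that of~\cite{BJN}: every nonempty set $S$ of entries mixes in $\Theta(|S|+n\log(n/\varepsilon))$ steps, even given a typical skeleton, provided that $n\ge256$ and $q\ge(5000n)^{6n^2}$. The field size comes from the Lang--Weil estimate, and it makes one field element longer than an entire binary $n\times n$ matrix. In~\cite[Section~1.4]{BJN} it is conjectured that, for every $q$, it suffices to take
\begin{equation}\label{eq:conj}
O\Bigl(|S|+n\log\frac n\varepsilon\Bigr)\ \text{ steps given the skeleton,}\qquad
O\Bigl(\frac{\log q}{\log(qn)}|S|+n\log\frac n\varepsilon\Bigr)\ \text{ without it.}
\end{equation}
That paper also asks about tests that are not confined to a few entries.

\subsection{Our results}

\begin{theorem}[Mixing of linear marginals]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $q$ be a prime power, $n\ge3$, $s\ge1$, and $0<\varepsilon\le1/2$. For every linear map $\Pi:\F_q^{n\times n}\to\F_q^s$, every $X_0\in\SL_n(\F_q)$, and every
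\[
t\ge(s+n)\log^C(nq/\varepsilon),
\]
we have
\[
\E_{\sigma_t}\bigl\|\Law(\Pi X_t\mid\sigma_t)-\Pi_*\pi\bigr\|_{\TV}\le\varepsilon .
\]
\end{theorem}

Each of the $s$ measurements may involve all $n^2$ entries, and the observer may process them with unlimited computation. Examples include sketches $U^\top X_tV$ and traces $\operatorname{tr}(B_1X_t),\dots,\operatorname{tr}(B_sX_t)$. For entries, apply the theorem with error $\varepsilon^2$ and use convexity and Markov's inequality.

\begin{corollary}[Entry marginals]\label{cor:entries}
There is an absolute constant $C$ such that, for $q,n,\varepsilon,X_0$ as above, every nonempty $S\subseteq[n]\times[n]$, and $t\ge(|S|+n)\log^C(nq/\varepsilon)$,
\[
\bigl\|\Law(X_t|_S)-\pi|_S\bigr\|_{\TV}\le\varepsilon,\qquad
\Pr_{\sigma_t}\Bigl[\bigl\|\Law(X_t|_S\mid\sigma_t)-\pi|_S\bigr\|_{\TV}>\varepsilon\Bigr]\le\varepsilon .
\]
Thus both bounds in~\eqref{eq:conj} hold up to a factor $\log^{O(1)}(nq/\varepsilon)$.
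\end{corollary}

Over every field, some start needs $\Omega(|S|/\log n+n\log n)$ steps to reach error $1/4$~\cite[Section~6]{BJN}. Hence, when $\log q\le\log^{O(1)}n$, every nonempty entry set has mixing time $\widetilde\Theta(|S|+n)$. This range contains $\F_2$ and all fields of polynomial size.

\subsection{A short overview of the proof}
We measure the distance from uniform by the entropy that the measurements lack, which we call their \emph{deficiency}. The central case is a $\sqrt s\times\sqrt s$ submatrix. Only a $\sqrt s/n$ fraction of the steps target its rows. To mix in about $s$ steps, each of these must add about $n/\sqrt s$ symbols of entropy, although its coefficient is a single symbol. The rest must be drawn in from the unobserved rows.

\paragraph{Step 1: Growth or structure.}
Given the other observed entries, a source row and a target row are nearly independent. If their sum gains little entropy, a Freiman--Ruzsa theorem produces a space $M$ of column combinations that is predictable on most rows (Section~\ref{sec:growth}).

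\paragraph{Step 2: Excluding structure.}
The space $M$ depends on the observations and on the skeleton. Naming an $r$-dimensional space in $d$ columns costs about $dr$ symbols. When $dr\ll n$, conditioning on $M$ therefore barely biases any stretch of $n$ steps. We prove entropy lower bounds for all such conditioned walks by induction on $r$, using Step~1 again at each level (Section~\ref{sec:robust}). For $d=\sqrt s$ the induction reaches $r\approx n/\sqrt s$, which is the gain required above.

\paragraph{Step 3: Arbitrary measurements.}
Removing the last step of the walk replaces a space of measurements by a larger or a smaller one, with the same expected dimension. This dual process turns any linear marginal into a set of entries inside a small, randomly placed submatrix. We then treat its short rows using the last steps of the walk and its short columns using the first steps (Section~\ref{sec:dual}).

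\subsection{Limitations and open questions}
We do not prove~\eqref{eq:conj} exactly. Our exponent of the logarithm exceeds $100$, and we have not tried to reduce it. The dependence on $\log q$ comes chiefly from naming $M$ in Step~2, so near-optimal bounds for fields between quasipolynomial size and the threshold of~\cite{BJN} do not follow. The map $\Pi$ is fixed before the skeleton is drawn, and measurements chosen adaptively or from the skeleton are not covered. Finally, the theorem is evidence for the pseudorandomness conjecture of~\cite{BJN} but does not prove it.

\section{Basic results}\label{sec:basic}
Write $\F=\F_q$. Entropies and mutual informations are in base $q$, while $\log$ and relative entropies are natural. Put
\[
\Lambda=\lceil A_0\log(nq/\varepsilon)\rceil .
\]
The letters $C,c$ and all implied constants are absolute and independent of $A_0$. We choose the absolute constant $A_0$ last, so $\Lambda$ exceeds any of them. A quantity is \emph{negligible}, written $\negl$, if it is at most $n^{O(1)}e^{-\Lambda}$.

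We use two standard inequalities. If $Y_0$ is a function of $Y_1$ and also of $Y_2$, then
\begin{equation}\label{eq:submod}
H(Y_0)+H(Y_1,Y_2)\le H(Y_1)+H(Y_2).
\end{equation}
For independent vectors $Y,Z_1,\dots,Z_m$, the inequality of Kaimanovich and Vershik~\cite{KV} gives
\begin{equation}\label{eq:KV}
H(Y+Z_1+\dots+Z_m)-H(Y)\le\sum_{u=1}^m\bigl[H(Y+Z_u)-H(Y)\bigr].
\end{equation}

For an $n\times d$ matrix $V$, write $V[i]$ for row $i$ and $V[R]$ for the rows in $R$. For a subspace $M\le\F^d$, write $V[i]M$ for the restriction of $\xi\mapsto V[i]\xi$ to $M$. It consists of $\dim M$ symbols. Call $V$ \emph{spread} if $V\xi$ has at least $n/16$ nonzero coordinates for every $\xi\ne0$.

The following five lemmas are proved in Appendix~\ref{app:basic}.

\begin{lemma}[Continuity]\label{lem:cont}
If $Y,Y'\in\F^r$ and the laws of $(Y,W)$ and $(Y',W')$ are within $\theta$ in total variation, then $|H(Y\mid W)-H(Y'\mid W')|\le\theta r+2\sqrt\theta$.
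\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $J,\tau\ge1$ and $y\ge J\tau\Lambda^2$. Let $(Y_u)$ be a real process with $Y_0\le y$. Suppose that whenever $Y_u\le2y$, the next increment $\xi$ satisfies, given the past,
\[
\E e^{\lambda\xi}\le1+C\lambda^2Jy/n\qquad(0\le\lambda\le1/(CJ)).
\]
Then $Y_u\le2y$ for all $u\le n\tau$, except with probability $e^{-\Lambda}$. The hypothesis holds if $\xi\le\xi'$ for a mean-zero $\xi'$ with $|\xi'|=O(J)$ and $\E|\xi'|=O(y/n)$.
\end{lemma}

\begin{lemma}[Spread burn-in]\label{lem:spread}
Let $n\ge\Lambda^4$ and $d\le n/\Lambda^2$. Run the walk on an $n\times d$ matrix $V_0$ of rank $d$. Except with negligible probability, $V_t$ is spread for all $n\Lambda^2\le t\le n^2$.
\end{lemma}

The next lemma is an entropy counterpart of the frozen-row estimate in~\cite{PS}.

\begin{lemma}[Known sources]\label{lem:known}
Let $n\ge32$, and let $V$ be a random $n\times d$ matrix that is spread with probability $1-p$. Let $W$ determine all rows of $V$ except row $j$, and put $\mu=d-H(V[j]\mid W)$. For an independent, unobserved, uniform $a\in\F$,
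\[
\E_{i\ne j}H(V[j]+aV[i]\mid W)-H(V[j]\mid W)\ge\frac{\mu}{128d}-p .
\]
\end{lemma}

The last lemma is needed only when $s$ is close to $n^2$ or $\Lambda$ is a power of $n$. Compare~\cite{BH} for $q=2$.

\begin{lemma}[The full matrix]\label{lem:full}
For $n\ge3$ and $t\ge n^2\Lambda^3$, we have $\E_{\sigma_t}\|\Law(X_t\mid\sigma_t)-\pi\|_{\TV}\le e^{-\Lambda}$.
\end{lemma}

\section{Entropy growth from sums of rows}\label{sec:growth}

\subsection{A Freiman--Ruzsa theorem for random dilates}
For laws on $\F^d$, represented by independent $X,Y$, define
\[
\sd(X;Y)=\E_{a\ne0}H(X+aY)-\tfrac12H(X)-\tfrac12H(Y),\qquad \sk(X)=\sd(X;X).
\]
This is the entropic Ruzsa distance~\cite{Ruz,Tao} averaged over dilations. It is symmetric and nonnegative. Averaging Ruzsa's triangle inequality over dilations shows that $\sd$ satisfies the triangle inequality.

\begin{proposition}\label{prop:pfr}
For every random $X\in\F^d$ there is an $\F$-subspace $N$ with
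\[
H(X\bmod N)\le C\sk(X),\qquad \dim N\le H(X)+C\sk(X).
\]
\end{proposition}

With a constant depending on $q$, this follows from the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}. We need an absolute constant, so we give a proof. It follows their method of sums and fibres, and uses dilations in the last step where they use torsion. We begin with a form of the entropic Balog--Szemer\'edi--Gowers lemma~\cite{Tao,GGMT1}.

\begin{lemma}\label{lem:bsg}
Let $A,B\in\F^d$, with all entropies conditional on some $W$. Suppose that $H(A)=H(B)=h$, that $\E_{a\ne0}H(A+aB)\le h+\gamma$, and that $I(A;B)\le\delta$. Then the conditional law $\rho$ of $A$ given $(B,W)$ satisfies $\E\,\sk(\rho)\le2\gamma+3\delta$.
\end{lemma}
\begin{proof}
Let $A_1,A_2$ be conditionally independent copies of $A$ given $(B,W)$. For $a,b\ne0$, inequality~\eqref{eq:submod} gives
\[
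H(A_1+aA_2)+H(A_1,A_2,B)\le H(A_1,A_2)+H(A_1+bB,\ aA_2-bB).
\]
Here $H(A_1,A_2,B)\ge3h-2\delta$ and $H(A_1,A_2)\le2h$. Averaging over $b$ gives $H(A_1+aA_2)\le h+2\gamma+2\delta$. Condition on $B$ and subtract $H(A\mid B)\ge h-\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pfr}]
An \emph{ensemble} $\sX$ is a random law on $\F^d$ with finitely many possible values. To sample from it, draw a law, called the label, and then a point from that law. Entropies in this proof are conditional on all labels. Extend $\sd$ and $\sk$ to ensembles by averaging over independent labels. The triangle inequality persists.

Including a uniform dilation in the label changes neither $H$ nor $\sd$, so we take ensembles to be dilation invariant. For independent samples $Y_x$, the entropy of $\sum_xc_xY_x$ then depends only on the number $m$ of nonzero $c_x$. Call it $h_m$. It is nondecreasing in $m$, and $\sk(\sX)=h_2-h_1$.

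\paragraph{Sums and fibres.}
Write $h=h_1$ and $\sk=\sk(\sX)$. Let $\sX^+$ be the ensemble of $Y_1+Y_2$, and let $\sX^-$ be that of $Y_1$ given $Y_1+Y_2$. Both are dilation invariant, and $H(\sX^\pm)=h\pm\sk$. Moreover $\sk(\sX^+)=h_4-h_2$ and
\begin{align*}
\sk(\sX^-)&=H(Y_1+Y_3\mid Y_1+Y_2,\,Y_3+Y_4)-(h-\sk)\\
&\le H(Y_1+Y_3\mid Y_1+\dots+Y_4)-(h-\sk)=2h_2-h_4-h+\sk .
\end{align*}
Hence
\begin{equation}\label{eq:polar}
\sk(\sX^+)+\sk(\sX^-)\le2\sk(\sX).
\end{equation}
Also $\sd(\sX;\sX^+)\le h_4-h\le3\sk$ and $\sd(\sX;\sX^-)\le h_2-h+\sk/2\le3\sk$.

\paragraph{A decrement.}
We claim that there is an ensemble $\sX'$ with
\begin{equation}\label{eq:decr}
\sk(\sX')\le(1-c)\sk,\qquad \sd(\sX;\sX')\le C\sk .
\end{equation}
Put $L=2^{12}$ and $\theta=1/(60L^2)$. Consider the descendants of $\sX$ under at most $L$ operations $\pm$. They lie within distance $O(\sk)$ of $\sX$, so we are done if one has $\sk$-value below $(1-2^{-L}\theta)\sk$. Otherwise~\eqref{eq:polar} shows that all their $\sk$-values are within $\theta\sk$ of $\sk$. In particular, a descendant formed by $L-1$ sums and one fibre, in any order, has entropy within $L\theta\sk$ of $h^*=h+(L-2)\sk$.

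Take independent samples $Y_x$ for $x\in\{0,1\}^L$, and put
\[
\Sigma=\sum_xY_x,\qquad A_u=\sum_{x:\,x_u=1}Y_x\quad(1\le u\le L).
\]
For $y\in\{0,1\}^{u-1}$, let $P_y$ be the sum of the $Y_x$ whose index begins with $y$. Given all $P_y$, the variable $A_u$ is a sample of the descendant formed by $L-u$ sums, one fibre, and $u-1$ sums. The $P_y$ determine $\Sigma$ and $A_1,\dots,A_{u-1}$. Using symmetry and the case $u=1$ for the upper bound, we get
\[
h^*-L\theta\sk\le H(A_u\mid A_1,\dots,A_{u-1},\Sigma)\le H(A_u\mid\Sigma)\le h^*+L\theta\sk .
\]
Given $\Sigma$, any two disjoint subfamilies of the $A_u$ therefore have mutual information at most $\delta=2L^2\theta\sk=\sk/30$.

Let $\lambda_1,\dots,\lambda_L$ be independent uniform nonzero scalars, and put
\[
\Phi(r)=H(\lambda_1A_1+\dots+\lambda_rA_r\mid\Sigma,\lambda).
\]
Each such sum is a linear combination of the $Y_x$. Thus
\[
h^*-L\theta\sk\le\Phi(r)\le h_{2^L}\le h^*+2\sk+L\theta\sk .
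\]
It follows that $\Phi(L)-\Phi(1)\le3\sk$, so some power of two $r\le L/2$ has $\Phi(2r)-\Phi(r)\le\sk/4$.

Apply Lemma~\ref{lem:bsg} to $A=\sum_{u\le r}\lambda_uA_u$ and $B=\sum_{r<u\le2r}\lambda_uA_u$, conditional on $\Sigma$, $\lambda$, and the labels. The resulting law $\rho$ has $\E\,\sk(\rho)\le0.6\,\sk$. For a fresh sample $Y$ we have $H(Y+aA\mid\lambda)\le h_{2^{L+1}}\le h+O(\sk)$, while $\E H(\rho)\ge\Phi(r)-\delta\ge h$. Hence $\E\,\sd(\sX;\rho)=O(\sk)$. By Markov's inequality, some value of $\rho$ has both $\sk(\rho)\le0.9\,\sk$ and $\sd(\sX;\rho)=O(\sk)$. Its random dilate satisfies~\eqref{eq:decr}.

\paragraph{Concluding the proof.}
Iterating~\eqref{eq:decr} from $X$ gives ensembles $\sX_m$ with $\sk(\sX_m)\to0$ and $\sd(X;\sX_m)=O(\sk(X))$. Every law $\rho$ has $\sk(\rho)\le2\sd(\rho;\sX_m)$. Markov's inequality therefore selects single laws with the same two properties. By compactness there is a law $Z$ with $\sk(Z)=0$ and $\sd(X;Z)=O(\sk(X))$.

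The equality $H(Z+aZ')=H(Z)$, for an independent copy $Z'$, makes the law of $Z$ invariant under translation by $a(z-z')$ for all $z,z'$ in its support. So $Z$ is uniform on a coset of an $\F$-subspace $N$. Finally,
\[
\sd(X;Z)=H(X\bmod N)+\tfrac12\bigl(\dim N-H(X)\bigr),\qquad H(X)\le H(X\bmod N)+\dim N,
\]
and these give both conclusions.
\end{proof}

\subsection{Growth or a predictable column space}
A \emph{row experiment} consists of a random $n\times d$ matrix $V$ and side information $W$ that determines a set of at least four \emph{free} rows. Given $(V,W)$, draw distinct free rows $i_1,\dots,i_4$ uniformly, and put $Y_u=V[i_u]$. Let $a\in\F$ be uniform, independent, and unobserved. With all entropies conditional on $W$ and $i_1,\dots,i_4$, define
\begin{equation}\label{eq:experiment}
\begin{gathered}
h=H(Y_1),\qquad \mu=d-h,\qquad \delta=4h-H(Y_1,\dots,Y_4),\\
g=H(Y_1+aY_2)-h,\qquad \gamma=g+2\delta .
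\end{gathered}
\end{equation}
Thus $\mu$ is the deficiency of a free row, $\delta$ measures dependence among free rows, and $g$ is the gain from one step.

\begin{lemma}[Row dichotomy]\label{lem:dich}
In every row experiment, $\gamma\ge\delta\ge0$. There is a subspace $M\le\F^d$, determined by $\Omega=(W,i_1,i_2,Y_2)$, such that
\[
\mathrm{(i)}\ \ \mu\le\E\dim M+C\gamma,\qquad
\mathrm{(ii)}\ \ H(Y_3M\mid\Omega,i_3)\le C\gamma,\qquad
\mathrm{(iii)}\ \ \Pr[Y_4M\ne0]\le C\gamma .
\]
\end{lemma}
\begin{proof}
The four rows are exchangeable, and any two disjoint subfamilies have mutual information at most $\delta$. Put $g'=\E_{b\ne0}H(Y_1+bY_2)-h$. Then $g'\ge H(Y_1\mid Y_2)-h\ge-\delta$, and
\[
g=(1-1/q)\,g'+I(a;Y_1+aY_2).
\]
Hence $\gamma\ge\delta$, $g'\le2\gamma$, and $I(a;Y_1+aY_2)\le\gamma$.

By Lemma~\ref{lem:bsg}, the law $\rho$ of $Y_1$ given $\Omega$ has $\E\,\sk(\rho)\le7\gamma$. Apply Proposition~\ref{prop:pfr} to each value of $\rho$, and put $M=N^\perp$. This gives (i) and $H(Y_1M\mid\Omega)=O(\gamma)$.

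For $b\ne0$, the chain rule gives
\begin{align*}
H(Y_1+bY_3)&\ge H\bigl((Y_1+bY_3)M\mid\Omega\bigr)+H(Y_1\mid Y_1M,Y_3,\Omega)\\
&\ge H(Y_3M\mid\Omega)+H(Y_1\mid Y_2,Y_3)-2H(Y_1M\mid\Omega).
\end{align*}
The left side averages to $h+g'$, and $H(Y_1\mid Y_2,Y_3)\ge h-\delta$. This proves (ii).

For (iii), put $Z=Y_3+aY_4$. Then
\[
I(a;Z\mid\Omega)\le I(a;Z)+I(Z;Y_2\mid a)\le\gamma+\delta .
\]
On the other hand, the triple $(ZM,Y_3M,Y_4M)$ determines $a$ whenever $Y_4M\ne0$. Therefore
\[
I(a;Z\mid\Omega)\ge\Pr[Y_4M\ne0]-H(Y_3M,Y_4M\mid\Omega),
\]
and (ii) bounds the last term.
\end{proof}

\section{Entropy burn-in for adaptively chosen columns}\label{sec:robust}
Run the walk for $n^2$ steps on a fixed $n\times d$ matrix $V_0$ of rank $d$. A \emph{leak of size $z$} at time $t$ consists of $\sigma_t$, auxiliary randomness independent of the walk, and at most $z$ field elements. These elements may be arbitrary functions of the walk and the auxiliary randomness.

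\begin{proposition}[Gain per step]\label{prop:gain}
Let $s=n\ell$ for an integer $\ell\ge1$, let $s\Lambda^{10}\le t\le n^2$, and let $d\le4\sqrt s$. Consider a row experiment on $V_t$ in which $W$ is a leak of size $2s$. Suppose that the auxiliary randomness determines the free rows, and that at most $n/\Lambda^2$ rows are not free. Then
\[
\mu\le\ell\Lambda^{16}\gamma+\negl .
\]
\end{proposition}

The rest of this section proves the proposition. Its hypotheses give $n\ge\Lambda^{10}$ and $d\le4n/\Lambda^5$. Let $\cG$ be the event of Lemma~\ref{lem:spread}. For an event $\cB$ of the walk, a subscript $\cB$ denotes conditioning on $\cB$.

\subsection{The scales}
Put $\eta=1/\Lambda$ and $r_k=\ell\Lambda^{8+3k}$. Let $K$ be the largest $k\ge0$ such that $k=0$ or $dr_k\le n/\Lambda^{11}$. Then $K\le\log n$. Since $dr_{K+1}>n/\Lambda^{11}$ and $d^2\le16n\ell$,
\begin{equation}\label{eq:top}
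d\le16\,\ell\Lambda^{14}r_K .
\end{equation}
For $0\le k\le K$, set
\[
E_k=\tfrac12nr_0(1-10\eta k),\qquad t_k=s\Lambda^9+kn\Lambda^7,\qquad \kappa_k=\kappa_{k+1}+2dr_k\Lambda,
\]
with $\kappa_{K+1}=1$. Put $m_0=n$, and $m_k=\lceil(1+5\eta)E_k/r_k\rceil$ for $k\ge1$. We have $nr_0/4\le E_k\le nr_0/2$, $E_k/m_k\ge r_k/2$, and $t_K\le s\Lambda^{10}$. Also $\kappa_0\le5dr_K\Lambda$, so
\begin{equation}\label{eq:tilt}
\kappa_0\le nr_0/\Lambda\ \text{ always},\qquad \kappa_0\le n/\Lambda^9\ \text{ if }K\ge1 .
\end{equation}

We prove the following two statements for $0\le k\le K$ and all $t_k\le t\le n^2$.

\begin{description}
\item[$(\mathrm A_k)$] Let $M\le\F^d$ be a fixed subspace of dimension $r_k$, and let $\cB\subseteq\cG$ have probability at least $e^{-\kappa_k}$. For an independent uniform $m_k$-set $R$ of rows,
\[
H_\cB(V_t[R]M\mid\sigma_t,R)\ge E_k .
\]
\item[$(\mathrm B_k)$] Let $\cB\subseteq\cG$ have probability at least $e^{-\kappa_{k+1}}$. Let $\Omega$ be a leak of size $(1-\eta)E_k$, and let $M=M(\Omega)\le\F^d$. Let $i$ be uniform in a set of at least $(1-\eta/4)n$ rows determined by the auxiliary randomness. Then
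\[
H_\cB(V_t[i]M\mid\Omega,i)\ge\frac{\eta r_k}{4}\Bigl(\Pr\nolimits_\cB[\dim M\ge r_k]-e^{-\Lambda}\Bigr).
\]
\end{description}
Both statements are trivial if $r_k>d$.

\begin{lemma}\label{lem:AB}
$(\mathrm A_k)$ implies $(\mathrm B_k)$.
\end{lemma}
\begin{proof}
Fix the auxiliary randomness. When $\dim M\ge r_k$, choose an $r_k$-dimensional subspace $M'\le M$ by a fixed rule. Split this part of $\cB$ into events $\cB'$ according to $M'$. There are at most $q^{dr_k}\le e^{dr_k\Lambda}$ of them. Those of probability below $e^{-\kappa_k}$ therefore have total probability at most $e^{-\Lambda}$ given $\cB$.

For each remaining $\cB'$, statement $(\mathrm A_k)$ and the size of the leak give $H_{\cB'}(V_t[R]M'\mid\Omega,R)\ge\eta E_k$. By subadditivity, the average of $H_{\cB'}(V_t[i]M'\mid\Omega)$ over all $i\in[n]$ is at least $\eta E_k/m_k\ge\eta r_k/2$. The excluded rows contribute at most $\eta r_k/4$ to this average. Since $\Omega$ determines $M'$, we may now average over $\cB'$.
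\end{proof}

\subsection{Running the conditioned walk}
Conditioning on $\cB$ biases the steps. Let $\kappa(u)$ be the relative entropy of step $u+1$ from a uniform step, given the first $u$ steps and averaged under $\Pr_\cB$. By the chain rule,
\[
\sum_u\kappa(u)\le\log(1/\Pr[\cB]).
\]
The \emph{fresh law} draws the first $u$ steps from $\Pr_\cB$ and step $u+1$ uniformly. By Pinsker's inequality it is within $\sqrt{\kappa(u)}$ of $\Pr_\cB$ on the first $u+1$ steps. In both proofs below, fix $M$ and $\cB$ as in $(\mathrm A_k)$, and put $r=r_k$ and $Z_u=V_uM$, an $n\times r$ matrix.

\begin{lemma}\label{lem:base}
$(\mathrm A_0)$ holds.
\end{lemma}
\begin{proof}
Put $H_u=H_\cB(Z_u\mid\sigma_u)$ and $a=a_{u+1}$. Steps are invertible, so
\[
H_{u+1}=H_\cB(Z_u,a\mid\sigma_{u+1})-H_\cB(a\mid Z_{u+1},\sigma_{u+1}).
\]
The first term is at least $H_u+1-2\kappa(u)$, so $H_{u+1}\ge H_u-2\kappa(u)$ always. Under the fresh law the first term equals $H_u+1$. The second term changes by at most $3\kappa(u)^{1/4}$, by Lemma~\ref{lem:cont}.

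Let $u\ge n\Lambda^2$, so that $Z_u$ is spread on $\cB$. The deficiencies of the rows, each given all the others, sum to at least $nr-H_u$. By Lemma~\ref{lem:known}, a fresh step gains at least $(nr-H_u)/(128nr)$. If $H_u\le3nr/4$, it follows that
\[
H_{u+1}-H_u\ge\tfrac1{512}-2\kappa(u)-3\kappa(u)^{1/4}\ge c-C\kappa(u).
\]
By~\eqref{eq:tilt}, $H_u$ exceeds $3nr/4$ by time $n\Lambda^2+O(nr)\le t_0$. Afterwards it stays above $3nr/4-2\kappa_0\ge E_0$.
\end{proof}

\begin{lemma}\label{lem:step}
For $1\le k\le K$, $(\mathrm B_{k-1})$ implies $(\mathrm A_k)$.
\end{lemma}
\begin{proof}
For a uniform $m$-set $R$ of rows, put
\[
D_u(m)=mr-H_\cB(Z_u[R]\mid\sigma_u,R),\qquad \mu_u(m)=D_u(m)-D_u(m-1).
\]
Then $\mu_u(m)\in[0,r]$ is nondecreasing in $m$. Let $\overline D_u$ be the average of $D_u(m)$ over the window of integers $m_k\le m\le(1+\eta)m_k$. This window has at least $\Lambda^{8}$ points. Averaging over it will make the dependence between rows small, as in the pinning argument of~\cite{Mon}.

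\paragraph{The gain of a fresh step.}
Let $u\ge t_{k-1}$, and let $m$ lie in the window. Under $\Pr_\cB$, consider the row experiment on $Z_u$ in which $W$ consists of $\sigma_u$ and $m-1$ random rows with their values. All other rows are free. Its parameters satisfy
\[
\mu=\mu_u(m),\qquad \delta=\sum_{e=1}^3\bigl(\mu_u(m+e)-\mu_u(m)\bigr).
\]
The sum of $\delta$ over the window telescopes to at most $6r$, so its average is at most $6\eta^8r$.

The variable $\Omega$ of Lemma~\ref{lem:dich} is a leak of size
\[
mr\le(1+8\eta)E_k\le(1-\eta)E_{k-1},
\]
and $i_3$ avoids only $m+1\le n/\Lambda^3$ rows. So $(\mathrm B_{k-1})$ applies to the subspace $M'\le M$ given by that lemma. Suppose that $\mu\ge\eta r$. By part (i), either $\gamma\ge c\eta r$ or $\E_\cB\dim M'\ge\eta r/2$. In the second case $\Pr_\cB[\dim M'\ge r_{k-1}]\ge\eta/4$, because $r_{k-1}=\eta^3r$. Part (ii) and $(\mathrm B_{k-1})$ then give $\gamma\ge c\eta^2r_{k-1}$. In both cases
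\begin{equation}\label{eq:gammalow}
\gamma\ge\eta^6r .
\end{equation}

\paragraph{The gain of the actual step.}
Revealing the pair $(I,J)$ of step $u+1$ lowers the entropy of $Z_u[R]$ by at most $2\kappa(u)$. The step changes $Z_u[R]$ only if $J\in R$. This has probability $m/n$, independently of the walk. The change in entropy is then the difference between the entropies of the new and old row $J$, given the other rows in $R$ and $\sigma_{u+1}$. By Lemma~\ref{lem:cont}, passing to the fresh law alters each of these by at most $r\sqrt{\kappa(u)}+2$. Under the fresh law the difference is nonnegative if $I\in R$, and equals $g=\gamma-2\delta$ otherwise. Hence
\[
D_{u+1}(m)-D_u(m)\le2\kappa(u)-\frac mn\Bigl(\frac\gamma2-2\delta-2r\sqrt{\kappa(u)}-4\Bigr).
\]
The left side is also always at most $2\kappa(u)+mr/n$.

\paragraph{Summing.}
Write $P=m_kr$, so that $P\ge n$. If $\overline D_u\ge2\eta P$, then $D_u(m_k)\ge\eta P$, and so $\mu_u(m)\ge\eta r$ throughout the window. Average the last display, using~\eqref{eq:gammalow}, $r\ge\Lambda^8$, and $4\sqrt\kappa\le\eta^6/8+32\eta^{-6}\kappa$. This gives
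\[
\overline D_{u+1}-\overline D_u\le\frac Pn\Bigl(-\frac{\eta^6}4+\Lambda^7\kappa(u)\Bigr)\qquad\text{if }\ \overline D_u\ge2\eta P .
\]
By~\eqref{eq:tilt}, the terms containing $\kappa(u)$ sum to at most $\eta^2P$. Since $0\le\overline D_u\le2P$, some $u\in[t-n\Lambda^7,t]$ has $\overline D_u<2\eta P$. Summing from the last such $u$ gives $\overline D_t\le3\eta P$. The entropy of $m_k$ rows is therefore at least $(1-3\eta)P\ge E_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Lemmas~\ref{lem:AB}--\ref{lem:step} give $(\mathrm B_k)$ for all $k\le K$. Take $M$ and $\Omega$ from Lemma~\ref{lem:dich}, under the unconditioned law. If $V_t$ is spread and $M\ne0$, then $Y_4M\ne0$ with probability at least $1/32$ over $i_4$. So part (iii) gives
\[
\Pr[M\ne0]\le C\gamma+\negl .
\]
The leak $\Omega$ has size $2s+d\le(1-\eta)E_k$. Part (ii) and $(\mathrm B_k)$ with $\cB=\cG$ give
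\[
r_k\Pr[\dim M\ge r_k]\le C\Lambda\gamma+\negl\qquad(0\le k\le K).
\]
Together with~\eqref{eq:top}, these yield
\begin{align*}
\E\dim M&\le r_0\Pr[M\ne0]+\sum_{k<K}r_{k+1}\Pr[\dim M\ge r_k]+d\Pr[\dim M\ge r_K]\\
&\le C\ell\Lambda^{15}\gamma+\negl .
\end{align*}
Part (i) completes the proof.
\end{proof}

\section{Dual processes and the proof of mixing}\label{sec:dual}
Until the final subsection, $X_0=I_n$. Identify a matrix $B$ with the functional $X\mapsto\sum_{i,j}B_{ij}X_{ij}$. The \emph{deficiency} of a space $\cL$ of functionals is
\[
D_t(\cL)=\dim\cL-H(X_t|_\cL\mid\sigma_t).
\]
It lies in $[0,n^2]$ and increases with $\cL$. By~\eqref{eq:submod} it is supermodular:
\[
D_t(\cL)+D_t(\cL')\le D_t(\cL+\cL')+D_t(\cL\cap\cL').
\]
We identify an entry set $S$ with the span of its coordinates, and write $S_j$ for the set of columns it uses in row $j$. A class of spaces \emph{mixes by time $T$} if $D_t$ is negligible on it for all $T\le t\le n^2$.

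The function $D_t$ is invariant under applying one permutation to both rows and columns. It is also invariant under transposition, since transposing $X_t$ reverses the steps and swaps sources with targets. So every statement about rows has a counterpart for columns.

\subsection{Removing one step}
Suppose that the last step has source $i$, target $j$, and coefficient $a$. Let $NB$ be the matrix whose row $i$ is $B[j]$ and whose other rows vanish. Then $N^2=0$, and measuring $\cL$ on $X_{t+1}$ amounts to measuring $(1+aN)\cL$ on $X_t$. For any two distinct values of $a$, these spaces have sum and intersection
\[
\cL^+=\cL+N\cL,\qquad \cL^-=\{B\in\cL:NB\in\cL\}.
\]
Reveal $a$ and average supermodularity over pairs of distinct values. Conditional on the last pair being $(i,j)$, we obtain
\begin{equation}\label{eq:dual}
D_{t+1}(\cL)\le\tfrac12D_t(\cL^+)+\tfrac12D_t(\cL^-).
\end{equation}
The \emph{dual process} picks a uniform pair $(i,j)$ and moves to $\cL^+$ or $\cL^-$ with equal probability. Its dimension is a martingale. On entry sets, a plus move replaces $S_i$ by $S_i\cup S_j$, and a minus move replaces $S_j$ by $S_j\cap S_i$. The number of nonempty rows then changes by a fair $\pm1$ if $S_i=\varnothing\ne S_j$, and does not increase otherwise. A related birth--death duality for ranks appears in~\cite[Appendix~A]{BJN}.

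The next lemma turns a strict improvement on~\eqref{eq:dual} into mixing.

\begin{lemma}\label{lem:stop}
Let $f_t$ be functions from entry sets to $[0,n^2]$, and let $Q$ be a Markov kernel. Suppose that for all $S$ in a class $\mathcal A$ and $T\le t<n^2$,
\[
Q(S,S)\ge\lambda,\qquad f_{t+1}(S)\le Qf_t(S)-\lambda f_t(S)+\negl .
\]
Suppose also that the $Q$-chain from $S$ stays in $\mathcal A$ for $m\ge\Lambda/\lambda$ steps, except with negligible probability. Then $f_t(S)$ is negligible for $T+m\le t\le n^2$.
\end{lemma}
\begin{proof}
On $\mathcal A$, the kernel $Q-\lambda I$ is nonnegative, is dominated by $Q$, and has total mass $1-\lambda$. Iterate it $m$ times, stopping on exit from $\mathcal A$. Paths that exit have negligible mass, and the others have mass at most $e^{-\Lambda}$.
\end{proof}

\subsection{From linear measurements to entries}

\begin{proposition}\label{prop:entries}
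Let $s\ge n\Lambda^4$. If entry sets of size at most $900s$ mix by time $T$, then spaces of dimension at most $s$ mix by time $T+2n\Lambda^2$.
\end{proposition}
\begin{proof}
Run the dual process for $n\Lambda^2$ steps. For the current space $\cL$, let $P_j=\{B[j]:B\in\cL\}$. Let $K_j\le P_j$ come from those $B\in\cL$ supported on row $j$. Then $\cL^-=\{B\in\cL:B[j]\in K_i\}$. A move changes $\dim\cL$ by $\pm(x+z)$, where
\[
x+z=\dim\bigl(P_j/(P_j\cap K_i)\bigr),\qquad z=\dim\bigl(K_j/(K_j\cap K_i)\bigr),\qquad x,z\in[0,n].
\]
A plus move raises $\sum_r\dim K_r$ by at least $x+z$. A minus move lowers it by exactly $z$.

Put $Y=3\dim\cL-2\sum_r\dim K_r$, so that $Y\ge\dim\cL$. Its increment is at most $x+z$ in a plus move, and equals $-3x-z$ in a minus move. For $0\le\lambda\le c/n$,
\[
\tfrac12e^{\lambda(x+z)}+\tfrac12e^{-\lambda(3x+z)}\le1-\lambda x+C\lambda^2(x^2+z^2)\le1+C\lambda^2nz .
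\]
Also $\E z\le\dim\cL/n$. Lemma~\ref{lem:conc}, with $J=n$ and $y=3s$, shows that $\dim\cL\le6s$ throughout, except with negligible probability.

No move increases any of the numbers $\dim(P_r/K_r)$. A minus move leaves $\dim P_j\le\dim K_i$, and at least half of the sources $i$ have $\dim K_i\le24s/n$. Each row is the target of such a move with probability at least $1/(4n)$ per step. So, except with negligible probability, the final space has $\sum_j\dim P_j\le6s+24s$. Enlarge it to the \emph{row-product} space $\{B:B[j]\in P_j\text{ for all }j\}$, of dimension at most $30s$.

Now repeat the argument for columns. Column moves preserve the row-product property, and the projection of a row-product space onto a column is a coordinate subspace. The second enlargement is therefore an entry set, of size at most $900s$. Conclude by~\eqref{eq:dual} and monotonicity.
\end{proof}

\subsection{Confining the entries to few rows}

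\begin{proposition}\label{prop:confine}
Let $s\ge n\Lambda^4$, $b\le n/2$, $T\ge n\Lambda^2$, and $\Lambda^{12}sn/b\le s'\le nb$. Consider entry sets supported on a fixed set of columns. If those with at most $s'$ entries and at most $b$ nonempty rows mix by time $T$, then those with at most $s$ entries mix by time $T+s'$.
\end{proposition}
\begin{proof}
We maintain a set $F$ of full columns, and write $S^\circ$ for the part of $S$ outside them.

\paragraph{Thinning.}
Run a modified dual process for $n\Lambda^2$ steps. Initially and after each move, \emph{pad} every column of $S^\circ$ with more than $n/4$ entries: fill it and add it to $F$. This can only increase the deficiency. Call row $j$ \emph{thin} if $|S_j^\circ|\le\Lambda^4s/b$, and \emph{thick} otherwise. For a thick target, make the usual move. For a thin target, use the following consequence of supermodularity:
\[
\E_{i\ne j}D_t(S^+)-D_t(S)\le\frac{D_t\bigl(S\cup([n]\times S_j)\bigr)-D_t(S)}{n-1}.
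\]
It lets us replace the plus move by a \emph{promotion}: with probability $1/(n-1)$, fill the columns of $S_j^\circ$ and add them to $F$, and otherwise do nothing. Thus $D_{t+1}(S)$ is at most the expected value of $D_t$ after one modified move.

The following statements hold except with negligible probability. Consider $|S^\circ|$ plus $n/4$ times the number of padded columns. Moves with a thick target change it by a mean-zero amount, and nothing else increases it. By Lemma~\ref{lem:conc} it stays at most $2s$. There are therefore at most $2b/\Lambda^4$ thick rows at any time. By Chernoff bounds, at most $b/4$ moves have a thick target, and at most $3\Lambda^2$ promotions fill columns. Hence
\[
|F|\le8s/n+3\Lambda^6s/b\le k:=\lfloor\Lambda^7s/b\rfloor .
\]

A row that starts thin and is never the source for a thick target never gains an entry of $S^\circ$. Each of its entries leaves $S^\circ$ with probability at least $1/(4n)$ per step, since at least half of the sources miss that column. All such rows therefore end with $S_j^\circ=\varnothing$. So $S^\circ$ ends with at most $b/2$ nonempty rows.

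\paragraph{Removing the full columns.}
If $F$ is empty we are done. Otherwise freeze $F$, and let $Q$ be the unmodified dual process. Let $R$ be the set of nonempty rows of $S^\circ$, and put $S^*=S\cap(R\times[n])$. If the target $j$ lies outside $R$, the dual process does not move. In that case Lemma~\ref{lem:known} applies to $X_t[:,F]$, which is spread except with negligible probability by Lemma~\ref{lem:spread}. Let $\mu_j$ be the drop in $D_t(S)$ on deleting row $j$. Supermodularity gives $\sum_{j\notin R}\mu_j\ge D_t(S)-D_t(S^*)$. Using~\eqref{eq:dual} for targets in $R$, we obtain
\[
D_{t+1}(S)\le QD_t(S)-\frac{D_t(S)-D_t(S^*)}{128nk}+\negl .
\]

Apply Lemma~\ref{lem:conc} with $\tau=k\Lambda^2$. Since $b/2\ge k\Lambda^4$, it shows that $|R|\le b$ and $|S^\circ|\le2nk\Lambda^4$ for $n\tau$ steps. Then $|S^*|\le s'$, so $D_t(S^*)$ is negligible for $t\ge T$. Also $Q(S,S)\ge1/2$. Lemma~\ref{lem:stop} applies, and the two stages take $n\Lambda^2+n\tau\le s'$ steps.
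\end{proof}

\subsection{Random placement}
Let $\cP(b,s)$ be the class of entry sets with at most $s$ entries, at most $b$ nonempty rows, and at most $b$ nonempty columns. Let $\widetilde D_t(S)$ be the average of $D_t$ over all row permutations of $S$. It is monotone and supermodular. By the symmetries of $D_t$, it is invariant under row permutations, column permutations, and transposition.

\begin{proposition}\label{prop:place}
Let $s\ge n\Lambda^4$ and $\Lambda^4\le b\le n/8$. If $\widetilde D_t$ is negligible on $\cP(2b,2s)$ for $T\le t\le n^2$, then $\cP(b,s)$ mixes by time $T+n\Lambda^2$.
\end{proposition}
\begin{proof}
Run the dual process for $n\Lambda^2$ steps from $S\in\cP(b,s)$. By Lemma~\ref{lem:conc} it stays in $\cP(2b,2s)$, except with negligible probability. While it does, a given nonempty row is emptied with probability between $1/(4n)$ and $1/n$ per step. A given empty row is filled with probability at most $1/n$. So in every $2n$ steps, two given rows $u,v$ have a constant chance of being empty at the same time.

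Swapping rows $u$ and $v$ throughout gives a copy of the process started from the swapped set. The two copies agree as soon as both rows are empty, and can be coupled from then on. Their final laws are therefore within negligible distance. Every permutation is a product of fewer than $n$ swaps, so the final law is within negligible distance of each of its row permutations. By~\eqref{eq:dual}, $D_{t+n\Lambda^2}(S)$ is at most the expected final value of $\widetilde D_t$, plus a negligible term.
\end{proof}

\subsection{Mixing of confined sets}

\begin{proposition}\label{prop:core}
Let $s=n\ell\le n^2/\Lambda^{40}$ for an integer $\ell\ge1$. Then $\widetilde D_t$ is negligible on $\cP(n/\Lambda^{20},s)$ for $s\Lambda^{19}\le t\le n^2$.
\end{proposition}
\begin{proof}
Let $\sqrt s\le b\le n/\Lambda^{20}$, $S\in\cP(2b,2s)$, and $t\ge s\Lambda^{10}$. Call a row or column of $S$ \emph{short} if it has at most $4\sqrt s$ entries. Let $S^*$ consist of the entries that lie in no short row and no short column. It has at most $\sqrt s/2$ nonempty rows and columns, so $S^*\in\cP(\sqrt s,s)$.

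\paragraph{One step.}
Place the rows of $S$ at random, and fix a nonempty row $j$. Consider the row experiment on $X_t[:,S_j]$ in which $W$ consists of $\sigma_t$, the positions of the other nonempty rows, and their observed entries. All remaining rows are free. Denote its parameters by $\mu_j,\delta_j,\gamma_j$. Let $S^{j,0}$ be $S$ with row $j$ deleted, and let $S^{j,4}$ be $S$ with row $j$ copied into three empty rows. Then
\[
\mu_j=\widetilde D_t(S)-\widetilde D_t(S^{j,0}),\qquad
2\delta_j=8\Bigl[\tfrac14\widetilde D_t(S^{j,4})+\tfrac34\widetilde D_t(S^{j,0})-\widetilde D_t(S)\Bigr].
\]
A step from an empty row into row $j$ changes the deficiency by exactly $2\delta_j-\gamma_j$. Here $\gamma_j\ge0$ always, and Proposition~\ref{prop:gain} bounds $\gamma_j$ below when row $j$ is short. For a step between two nonempty rows we use~\eqref{eq:dual}. A step into an empty row changes nothing.

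Define a kernel as follows. Each ordered pair of nonempty rows makes a dual move with probability $1/(n(n-1))$. Each nonempty row $j$ \emph{branches} with probability $8p/n$, where $p\in[1/2,1]$ is the fraction of its possible sources that are empty. Branching leads to $S^{j,4}$ with probability $1/4$ and to $S^{j,0}$ otherwise. With the remaining probability, which is at least $1/2$, the set stays fixed.

Let $Q$ be the average of this kernel and its counterpart for columns. By supermodularity, the numbers $\mu$ of the short rows and columns sum to at least $\widetilde D_t(S)-\widetilde D_t(S^*)$. Averaging the row and column estimates therefore gives
\begin{equation}\label{eq:drift}
\widetilde D_{t+1}(S)\le Q\widetilde D_t(S)-\frac{\widetilde D_t(S)-\widetilde D_t(S^*)}{4s\Lambda^{16}}+\negl .
\end{equation}

\paragraph{Iterating.}
Put $\tau=\ell\Lambda^{18}$. Under $Q$, the size $|S|$ is a martingale with jumps $O(b)$ and mean absolute jump $O(s/n)$. The number of nonempty rows increases only through row branching, which changes it by a bounded mean-zero amount and has probability $O(b/n)$. The same holds for columns. Since $s\ge b\tau\Lambda^2$ and $b\ge\sqrt s\ge\tau\Lambda^2$, Lemma~\ref{lem:conc} applies to all three quantities, stopped on exit from $\cP(2b,2s)$. A chain started in $\cP(b,s)$ thus stays in $\cP(2b,2s)$ for $n\tau=s\Lambda^{18}$ steps, except with negligible probability.

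First take $b=\sqrt s$. Every row is then short, so $S^*$ is empty. By~\eqref{eq:drift} and Lemma~\ref{lem:stop}, $\widetilde D_t$ is negligible on $\cP(\sqrt s,s)$ for $t\ge s\Lambda^{10}+s\Lambda^{18}$. Now take $b=n/\Lambda^{20}$. The first case makes $\widetilde D_t(S^*)$ negligible, and Lemma~\ref{lem:stop} applies again.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\log(nq/\varepsilon)>2$, it suffices to treat $t\ge(s+n)\Lambda^{115}$. If $(s+n)\Lambda^{112}>n^2$, apply Lemma~\ref{lem:full} and project. Otherwise put
\[
s_0=n\lceil s/n\rceil\Lambda^4,\quad s_1=\Lambda s_0,\quad s_2=\Lambda^{33}s_1,\quad s_3=\Lambda^{33}s_2,\quad b=\frac n{2\Lambda^{20}} .
\]
Then $2s_3\le(s+n)\Lambda^{72}\le n^2/\Lambda^{40}$.

By Propositions~\ref{prop:core} and~\ref{prop:place}, the class $\cP(b,s_3)$ mixes by time $3s_3\Lambda^{19}$. Proposition~\ref{prop:confine} for columns extends this to sets with at most $s_2$ entries and at most $b$ nonempty rows. Proposition~\ref{prop:confine} for rows extends it to all sets with at most $s_1$ entries. By Proposition~\ref{prop:entries}, all spaces of dimension at most $s_0$ mix by time $T=(s+n)\Lambda^{92}\le n^2$.

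We may assume that $\Pi$ is surjective. For any start $X_0$, the map $Y\mapsto\Pi(YX_0)$ is also linear and surjective. The average relative entropy of $\Law(\Pi X_T\mid\sigma_T)$ from the uniform law is therefore at most $\negl\cdot\log q$. For $A_0$ large, Pinsker's inequality bounds the average total variation distance from uniform by $\varepsilon/2$. The same bound holds for $t>T$, by conditioning on the first $t-T$ steps. Averaging over $X_0\sim\pi$ shows that $\Pi_*\pi$ is within $\varepsilon/2$ of uniform. The triangle inequality finishes the proof.
\end{proof}

\appendix
\section{Proofs of the basic results}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Couple the two pairs so that the indicator $E$ of disagreement has mean at most $\theta$. Then
\[
H(Y\mid W)\le H(E)+H(Y\mid W,E)\le2\sqrt\theta+\theta r+H(Y'\mid W',E).
\]
Drop the conditioning on $E$, and use symmetry.
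\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Stop the process when it exceeds $2y$, and take $\lambda=1/(2CJ\tau)$. Markov's inequality bounds the probability of stopping by
\[
\exp(-\lambda y+C\lambda^2Jy\tau)=\exp\bigl(-y/(4CJ\tau)\bigr)\le e^{-\Lambda}.
\]
For the last assertion, use $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
The Hamming weight $w$ of a vector moved by the walk rises and falls by one with respective probabilities
\[
\Bigl(1-\frac1q\Bigr)\frac{w(n-w)}{n(n-1)}\qquad\text{and}\qquad\frac1q\,\frac{w(w-1)}{n(n-1)}.
\]
For $w\le n/8$ the second is at most a seventh of the first, so $7^{-w}$ is a supermartingale in that range. A vector whose weight has exceeded $n/8$ therefore falls below $n/16$ by time $n^2$ with probability at most $n^27^{2-n/16}$. This remains negligible after a union bound over the $q^d\le e^{n/\Lambda}$ vectors $V_0\xi$.

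It remains to show that no nonzero vector keeps weight at most $n/8$ up to time $t_0=n\Lambda^2$. Suppose that one does, and that its minimum weight $v$ is attained at time $u$. There are at most $(nq)^v$ choices for the vector at that time. Either the later steps or the inverses of the earlier steps then keep its weight in $[v,n/8]$ for at least $t_0/2$ steps. Both sequences have the law of the walk.

Consider $w^{-v}$, set to zero on leaving $[v,n/8]$. A rise multiplies it by at most $1-v/(2w)$, and a fall by at most $1+2v/(w-1)$. Each step therefore multiplies its expectation by at most
\[
1-\frac{v(n-w)}{4n(n-1)}+\frac{vw}{n(n-1)}\le1-\frac v{16n}.
\]
So a given vector stays in the range with probability at most $n^ve^{-v\Lambda^2/32}$. The union bound $(t_0+1)\sum_{v\ge1}(n^2qe^{-\Lambda^2/32})^v$ is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
Fix a value $w$ of $W$, and let $\mu(w)$ be the corresponding deficiency of row $j$. The gain is always nonnegative, since the source is known. Suppose that $w$ is compatible with a spread matrix. Then a random source lies outside any given proper subspace of $\F^d$ with probability at least $1/32$. By Markov's inequality, $64d$ independent sources span $\F^d$ with probability at least $1/2$. In that case, adding independent random multiples of them makes row $j$ uniform. By~\eqref{eq:KV}, the average gain from one source is at least $\mu(w)/(128d)$. The other values of $w$ have total probability at most $p$, and $\mu(w)\le d$.
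\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:full}]
Put $D_t=n^2-H(X_t\mid\sigma_t)$, and let $\mu_j$ be the deficiency of row $j$ given the others. Then $\sum_j\mu_j\ge D_t$. The other rows are linearly independent, so adding random multiples of all of them gives row $j$ entropy at least $n-1$. By~\eqref{eq:KV}, the gains from the $n-1$ sources sum to at least $\mu_j-1$. Hence
\[
D_{t+1}-n\le\Bigl(1-\frac1{n(n-1)}\Bigr)(D_t-n),
\]
and $D_t\le2n$ at $t=\lceil n^2\log n\rceil$. Let $f$ be the density of $\Law(X_t\mid\sigma_t)$ with respect to $\pi$. Then $\E\log^+f(X_t)\le2n\log q+1$. The part of the law on which $f>q^{100n}$ thus has expected mass at most $1/30$. The remaining part has $L^2(\pi)$ norm at most $q^{50n}$.

We now use a known bound on Kazhdan constants, from~\cite{Kas} for prime $q$ and~\cite{EJ} in general. For $n\ge3$, in every unitary representation of $\SL_n(\F_q)$ without invariant vectors, each $v$ satisfies $\|Gv-v\|\ge cn^{-1/2}\|v\|$ for some $G=I_n+aE_{ji}$. (The bound of~\cite{EJ} is uniform in $q$ because $\F_q$ is generated as a ring by one element.)

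Let $\mathsf P_{ij}$ be the orthogonal projection that averages over $a$. Then $\|Gv-v\|\le2\|v-\mathsf P_{ij}v\|$. Take the direct sum of the $n!$ copies of the mean-zero part of $L^2(\pi)$, twisted by conjugation with permutation matrices. Applying the bound to $v=(\varphi,\dots,\varphi)$ gives
\[
\E_{i,j}\|\mathsf P_{ij}\varphi\|^2\le(1-c/n)\|\varphi\|^2
\]
for every mean-zero $\varphi$.

After $O(n^2\log q)$ further steps, the expected conditional distance from $\pi$ is therefore at most $1/8$. Twice the distance from $\pi$ is submultiplicative under convolution, and disjoint blocks have independent skeletons. So $\Lambda$ such blocks give error at most $4^{-\Lambda}$, within $n^2\Lambda^3$ steps. Further steps do not increase the distance.
\end{proof}

\end{document}
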